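# Order-Independent Dwell-Time and Rate Bounds for Single-Output Linear Parameter-Varying Input-Output Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear parameter-varying (LPV) model with stable frozen dynamics is stable under slow scheduling, but the classical definitions of "slow" involve constants that can deteriorate with the model order. This paper removes these constants for single-output discrete-time input-output (IO) models whose output coefficients are polynomials of degree at most $d$ on a compact convex scheduling set. If all frozen poles have modulus at most $r<1$, the direct state-space realization is shown to be exponentially stable 1) for every dwell time $\tau$ with $r^\tau D(\tau,2d-1)<1$, where $D$ denotes the Delannoy numbers, and 2) for every scheduling rate below an explicit bound of order $(1-r)^3/d^2$ as $r\to1$. Neither condition involves the model order, the size of the coefficients, or the number of scheduling variables. Over this model class, the dwell time is optimal to within one sample if $d=1$ or $r\ge3/4$, and the rate bound is optimal up to an absolute factor for $r$ near one. An example shows that no such bounds exist for two outputs.

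## 1 Introduction

Discrete-time LPV-IO models describe a system by a difference equation whose coefficients depend on a scheduling signal $p$. In identification, this dependence is commonly taken to be polynomial [2]. Kon et al. [1] study the direct realization of such a model, whose state consists of delayed inputs and outputs. They deduce its structural reachability from the frozen dynamics, i.e., those for constant $p$, and show that it is reconstructible, so that it can be used for stability analysis. For stability under varying $p$, they give a common Lyapunov matrix as a sufficient condition. This raises the question of how much the frozen dynamics say about stability.

The classical answer is that frozen stability persists if $p$ varies slowly [3, 4] or jumps rarely [5]; see [6] for a unified treatment. The admissible speed depends on overshoot constants, Lipschitz constants, or condition numbers of Lyapunov matrices. For the direct realization, these can grow exponentially with the order $n_a$. Already the denominator $(1-rz)^{n_a}$ has coefficients with absolute sum $(1+r)^{n_a}$. Matrix inequalities can give better bounds for a given model [7], but they have to be solved for each model separately.

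The closest earlier results are the logarithmic variation criteria of Freedman and Zames [8] for one time-varying gain, and their extension to several parameters by Dasgupta et al. [9]. They rest on positive-real multipliers [10] and do not involve the order. However, they concern affine dependence, and their measure of variation diverges at the ends of the parameter range.

The question addressed here is which dwell time and which scheduling rate are guaranteed by the frozen pole radius $r$ alone. The main contribution is an answer for all single-output models of polynomial degree $d$ on a compact convex scheduling set. It has two parts.

- **C1** An explicit dwell time depending only on $r$ and $d$ guarantees stability. If $d=1$ or $r\ge3/4$, a model of order $2d$ shows that it is optimal to within one sample (Section 3).
- **C2** An explicit rate bound depending only on $r$ and $d$ guarantees stability. For $r$ near one, a second-order model shows that its order $(1-r)^3/d^2$ is optimal (Section 4).

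Both guarantees also apply to the loop formed by a single-output polynomial LPV-IO plant and a strictly proper time-invariant controller. Section 5 shows that they fail for two outputs and for nonconvex scheduling sets.

**Notation.** The variable $z$ represents the unit delay. For a power series $h$, its coefficient of $z^k$ is written $h_k$ or $[z^k]h$. If a sequence $y$ vanishes in the far past, then $(hy)_k=\sum_{i\ge0}h_iy_{k-i}$. Vector and matrix norms are Euclidean and spectral. $T_m$ is the Chebyshev polynomial with $T_m(\cos\theta)=\cos m\theta$, and $\Lambda(z)=(1+z)/(1-z)$.

## 2 Problem Formulation

Consider the model

$$y_k=-\sum_{i=1}^{n_a}A_i(p_k)y_{k-i}+\sum_{i=0}^{n_b-1}B_i(p_k)u_{k-i},\tag{1}$$

with $y_k\in\mathbb R$, $u_k\in\mathbb R^{n_u}$ and $p:\mathbb Z\to\mathbb P\subset\mathbb R^{n_p}$. The state of its direct realization [1] stacks $\bar y_k=(y_{k-1},\dots,y_{k-n_a})$ and the last $n_b-1$ inputs. The state matrix is

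$$\mathcal F(q)=\begin{bmatrix}\mathcal F_a(q)&E(q)\\0&F_b\end{bmatrix},\qquad q\in\mathbb P.\tag{2}$$

Here $\mathcal F_a$ is the companion matrix with first row $-[A_1\ \cdots\ A_{n_a}]$, the block $E$ has first row $[B_1\ \cdots\ B_{n_b-1}]$ and is otherwise zero, and $F_b$ is a nilpotent shift. The *frozen poles* at $q$ are the eigenvalues of $\mathcal F_a(q)$. The nonzero ones are the reciprocals of the zeros of

$$a_q(z)=1+\sum_{i=1}^{n_a}A_i(q)z^i.$$

**Definition 1** For an integer $d\ge1$ and $0<r<1$, the class $\mathfrak M(d,r)$ consists of the models (1) for which

1. $\mathbb P$ is nonempty, compact and convex;
2. the $A_i$ are real polynomials of total degree at most $d$, and the $B_i$ are bounded on $\mathbb P$;
3. at every $q\in\mathbb P$, all frozen poles have modulus at most $r$.

The integers $n_a,n_b,n_u,n_p\ge1$ are unrestricted.

**Definition 2** For an integer $\tau\ge1$, the set $\mathfrak D_\tau$ consists of the scheduling signals whose changes of value are at least $\tau$ samples apart. For $\nu\ge0$, the set $\mathfrak R_\nu$ consists of those with

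$$p_{k+1}-p_k\in\nu(\mathbb P-\mathbb P)\quad\text{for all }k.$$

The realization is *exponentially stable* on a set of signals if there are $C$ and $0<\theta<1$ such that $\|\mathcal F(p_{j+k-1})\cdots\mathcal F(p_j)\|\le C\theta^k$ for all $p$ in that set, $j\in\mathbb Z$ and $k\ge1$.

Thus $\nu$ is the fraction of the scheduling range that may be crossed in one sample. The objective is to determine

$$\begin{aligned}\tau_d^*(r)&=\inf\{\tau:\text{ all models in }\mathfrak M(d,r)\text{ are exponentially stable on }\mathfrak D_\tau\},\\ \nu_d^*(r)&=\sup\{\nu:\text{ all models in }\mathfrak M(d,r)\text{ are exponentially stable on }\mathfrak R_\nu\}.\end{aligned}$$

As the order is unbounded, it is not clear in advance that $\tau_d^*(r)<\infty$ or $\nu_d^*(r)>0$. Throughout, prefactors denoted by $C$ may depend on the model.

Only the products $\Phi_k=\mathcal F_a(p_{k-1})\cdots\mathcal F_a(p_0)$ need to be estimated.

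**Lemma 3** In (2), let $E$ be bounded and let $F_b$ be any constant matrix with spectral radius less than one. If $\|\Phi_k\|\le C\theta^k$ with $\theta<1$ on a shift-invariant set of signals, then (2) is exponentially stable on that set.

*Proof.* Increase $C$ and $\theta<1$ so that also $\|F_b^k\|\le C\theta^k$. The off-diagonal block of a product of $k$ matrices (2) is a sum of $k$ terms, each of norm at most $C^2\theta^{k-1}\sup\|E\|$. ∎

A *free response* is a sequence $y$ with $y_k=0$ for $k<-n_a$, arbitrary $\bar y_0$, and

$$(a_{p_k}y)_k=0\quad\text{for }k\ge0.\tag{3}$$

It satisfies $\bar y_k=\Phi_k\bar y_0$.

## 3 Dwell Time

This section establishes contribution C1. First, all frozen denominators are brought to a common form by one time-invariant filter. Next, the growth over an interval of constant scheduling is bounded. Last, the bound is compared with an explicit model.

The Delannoy number $D(k,n)$ is the number of points of $\mathbb Z^n$ with $\ell_1$-norm at most $k$. In particular, $D(k,0)=1$ and $D(k,1)=2k+1$. The following facts are standard.

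**Lemma 4** For integers $j,k,n\ge0$:

1. $D(k,n)=\sum_i2^i\binom ki\binom ni$. Hence $D$ is symmetric and nondecreasing in each argument.
2. $g_n(z):=\sum_kD(k,n)z^k=\Lambda(z)^n/(1-z)$.
3. $D(j+k,n)\le D(j,n)D(k,n)$.
4. $k\mapsto\ln D(k,n)$ is concave and vanishes at $k=0$.

*Proof.* For 1, count the points with exactly $i$ nonzero coordinates. For 2, note that $\Lambda(z)=\sum_{m\in\mathbb Z}z^{|m|}$. For 3, every point of norm at most $j+k$ is a sum of points of norms at most $j$ and $k$. For 4, write $g_n=(1+z)^n(1-z)^{-n-1}$ and use that a convolution of nonnegative log-concave sequences without internal zeros is log-concave [11]. ∎

Let $\mathcal C$ be the set of functions $\varphi$ that are holomorphic on $|z|<1$ with $\varphi(0)=1$ and $\operatorname{Re}\varphi>0$. For $d=1$, the next lemma is the multiplier construction of [10]. The same choice of a middle phase works for every degree.

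**Lemma 5** Let conditions 1 and 2 of Definition 1 hold, and let no $a_q$ have a zero in $|z|\le1$. Then there is a real polynomial $Q$ with $Q(0)=0$ such that

$$a_q=e^{Q}\varphi_q^{\,d},\qquad\varphi_q\in\mathcal C,\qquad\text{for all }q\in\mathbb P.$$

*Proof.* Let $\ell_q=\log a_q$ with $\ell_q(0)=0$. This function is jointly continuous in $q\in\mathbb P$ and $|z|\le1$. For fixed $q,q',z$, the function $s\mapsto a_{q+s(q'-q)}(z)$ is a complex polynomial of degree at most $d$ without zeros on $[0,1]$. The argument of each of its linear factors changes by less than $\pi$ over $[0,1]$. Therefore

$$|\operatorname{Im}\ell_q(z)-\operatorname{Im}\ell_{q'}(z)|<d\pi.$$

On the unit circle, put $\vartheta=\frac12(\max_q\operatorname{Im}\ell_q+\min_q\operatorname{Im}\ell_q)$. By compactness, there is an $\varepsilon>0$ with $|\operatorname{Im}\ell_q-\vartheta|\le d\pi/2-\varepsilon$ for all $q$.

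The function $\vartheta$ is continuous and $\vartheta(\bar z)=-\vartheta(z)$, so it is a uniform limit of sine polynomials. Hence $|\vartheta-\operatorname{Im}Q|<\varepsilon$ on the circle for a real polynomial $Q$ with $Q(0)=0$. By the maximum principle, $|\operatorname{Im}(\ell_q-Q)|<d\pi/2$ on the disc. Take $\varphi_q=\exp((\ell_q-Q)/d)$. ∎

The filter $e^Q$ can be badly conditioned. Since it does not depend on $q$, it affects only the prefactor in the stability estimate. The past of a filtered signal $w$ is measured by

$$S_k(w)=\sum_{j\ge0}D(j,d-1)\,|w_{k-1-j}|.$$

**Lemma 6** Let $\varphi\in\mathcal C$, and let $w$ vanish in the far past and satisfy $(\varphi^dw)_k=0$ for $0\le k<\tau$. Then

$$S_\tau(w)\le D(\tau,2d-1)\,S_0(w).$$

*Proof.* The new samples are expressed in the old ones through a kernel, which is then bounded entrywise.

Put $\psi=\varphi^d$. The hypothesis reads

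$$\psi(z)\sum_{k=0}^{\tau-1}w_kz^k\equiv-\sum_{j\ge0}w_{-1-j}\sum_{k\ge0}\psi_{k+j+1}z^k\pmod{z^\tau}.$$

Since $\sum_{k,j}\psi_{k+j+1}z^k\zeta^j=(\psi(z)-\psi(\zeta))/(z-\zeta)$, it follows for $0\le k<\tau$ that

$$w_k=-\sum_{j\ge0}K_{kj}w_{-1-j},\qquad\sum_{k,j}K_{kj}z^k\zeta^j=\frac{\psi(z)-\psi(\zeta)}{(z-\zeta)\psi(z)}.\tag{4}$$

This generating function equals

$$H(z,\zeta)\sum_{i=0}^{d-1}\frac{\varphi(\zeta)^i}{\varphi(z)^i},\qquad H(z,\zeta)=\frac{\varphi(z)-\varphi(\zeta)}{(z-\zeta)\varphi(z)}.\tag{5}$$

To bound $H$, use Herglotz's theorem: $\varphi(z)=\int\Lambda(\omega z)\,d\mu(\omega)$ for a probability measure $\mu$ on the unit circle. Let $U$ be multiplication by $\omega$ on $L^2(\mu)$, and let $e$ be the constant function $1$. Then

$$\varphi(z)=1+2z\,e^*U(I-zU)^{-1}e,\qquad\frac{\varphi(z)-\varphi(\zeta)}{z-\zeta}=2e^*U(I-zU)^{-1}(I-\zeta U)^{-1}e.$$

Division by $\varphi$ corresponds to a rank-one change of $U$, a device from the theory of Aleksandrov–Clark measures [12]. Specifically, $\hat U=(I-2ee^*)U$ is unitary, and

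$$e^*U(I-zU)^{-1}(I-z\hat U)=\varphi(z)\,e^*U.$$

Consequently,

$$H(z,\zeta)=2e^*U(I-z\hat U)^{-1}(I-\zeta U)^{-1}e.$$

The coefficients of $H$ are thus $2e^*U\hat U^kU^je$, and have modulus at most $2$.

By Herglotz's formula, the coefficients of any function in $\mathcal C$ are bounded in modulus by those of $\Lambda$. This applies to both $\varphi$ and $1/\varphi$. So (5) is bounded coefficientwise by $2\sum_{i<d}g_i(z)g_i(\zeta)$, which gives

$$|K_{kj}|\le2\sum_{i=0}^{d-1}D(k,i)D(j,i)\le2D(j,d-1)\sum_{i=0}^{d-1}D(k,i).$$

By (4), $|w_k|\le2S_0(w)\sum_{i<d}D(k,i)$ for $0\le k<\tau$.

Finally, $2z/(1-z)=\Lambda(z)-1$ implies $2z\,g_{d-1}g_i=g_{d+i}-g_{d+i-1}$. The new samples therefore contribute

$$\begin{aligned}\sum_{k=0}^{\tau-1}D(\tau-1-k,d-1)|w_k|&\le S_0(w)\sum_{i=0}^{d-1}[z^\tau]\,2z\,g_{d-1}g_i\\&=\big(D(\tau,2d-1)-D(\tau,d-1)\big)S_0(w)\end{aligned}$$

to $S_\tau(w)$. The old samples contribute $\sum_jD(j+\tau,d-1)|w_{-1-j}|\le D(\tau,d-1)S_0(w)$, by part 3 of Lemma 4. Adding the two contributions proves the claim. ∎

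Because $D(\tau,2d-1)$ is a polynomial in $\tau$, the following number is finite:

$$\tau_d(r)=\min\{\tau\ge1:\ r^\tau D(\tau,2d-1)<1\}.$$

**Theorem 7** Consider a model in $\mathfrak M(d,r)$ and let $\gamma>r$. There is a $C$ such that, whenever $\{0,\dots,k-1\}$ is partitioned into intervals of lengths $t_1,\dots,t_J$ on each of which $p$ is constant,

$$\|\Phi_k\|\le C\gamma^k\prod_{i=1}^JD(t_i,2d-1).\tag{6}$$

If $r^\tau D(\tau,2d-1)<1$, the realization is exponentially stable on $\mathfrak D_\tau$. In particular, $\tau_d^*(r)\le\tau_d(r)$.

*Proof.* Take a free response and replace $y_k$ by $\gamma^{-k}y_k$. This replaces $a_q(z)$ by $a_q(z/\gamma)$, to which Lemma 5 applies. Put $w=e^Qy$. Then (3) becomes $(\varphi_{p_k}^dw)_k=0$ for $k\ge0$. Applying Lemma 6 to each interval gives

$$S_k(w)\le S_0(w)\prod_{i=1}^JD(t_i,2d-1).$$

The samples of $w$ before time $0$ vanish for $k<-n_a$ and are fixed linear functions of $\bar y_0$. Hence $S_0(w)\le C\|\bar y_0\|$. Conversely, $y=e^{-Q}w$ and $e^{-Q}$ has absolutely summable coefficients. Hence $\|\bar y_k\|\le C\max_{j<k}|w_j|\le CS_k(w)$. Undoing the scaling proves (6).

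Now put $f(t)=\ln D(t,2d-1)$ and $\beta=f(\tau)-f(\tau-1)$. By Lemma 4, $0\le\beta\le f(\tau)/\tau$ and $f(t)\le f(\tau)+\beta(t-\tau)$ for all integers $t\ge0$. If $J\le N_0+k/\tau$ with $N_0\ge0$, then

$$\sum_if(t_i)\le J\big(f(\tau)-\beta\tau\big)+\beta k\le(N_0+k/\tau)f(\tau).$$

For $p\in\mathfrak D_\tau$, the partition into maximal constant intervals satisfies this with $N_0=2$. Choose $\gamma>r$ with $\gamma^\tau D(\tau,2d-1)<1$. Then (6) decays exponentially, and Lemma 3 applies. ∎

Theorem 7 allows jumps between arbitrary points of $\mathbb P$. As $N_0$ is arbitrary in the proof, it also holds when $\tau$ is only an average dwell time in the sense of [5]. For affine dependence, the condition is simply $(2\tau+1)r^\tau<1$. For fixed $d$ and $r\to1$,

$$\tau_d(r)\sim\frac{2d-1}{1-r}\ln\frac1{1-r}.$$

To show optimality, consider the model of order $2d$ with

$$a_q(z)=(1-2qrz+r^2z^2)^d,\qquad\mathbb P=[-1,1].\tag{7}$$

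All its frozen poles have modulus $r$, so it belongs to $\mathfrak M(d,r)$.

**Lemma 8** Let $n=2d-1$, let $N$ be the upper shift matrix of size $n+1$, and put $\lambda_\tau=\|\Lambda(N)^\tau\|$. If $p$ alternates between $1$ and $-1$ every $\tau$ samples, then $\Phi_{2\tau}$ for (7) has spectral radius $(r^\tau\lambda_\tau)^2$. Moreover, $\lambda_\tau\ge D(\tau-1,n)$, and $\lambda_\tau=\tau+\sqrt{\tau^2+1}$ if $d=1$.

*Proof.* Scale to $r=1$. The polynomials $f_i=(1-z)^i(1+z)^{n-i}$, $0\le i\le n$, form a basis of the polynomials of degree at most $n$. Thus $\xi_{k,i}=(f_iy)_{k-1}$ defines coordinates for $\bar y_k$. The identity $(1-z)f_i=(1+z)f_{i+1}$ gives

$$\xi_{k+1,i}-\xi_{k+1,i+1}=\xi_{k,i}+\xi_{k,i+1},\qquad0\le i<n.$$

If $p_k=1$, equation (3) adds $\xi_{k+1,n}=\xi_{k,n}$, so $\xi_{k+1}=\Lambda(N)\xi_k$. If $p_k=-1$, it adds $\xi_{k+1,0}=-\xi_{k,0}$, so $\xi_{k+1}=-\Lambda(N)^\top\xi_k$. The transition matrix over one period therefore has the spectrum of $\pm(\Lambda(N)^\tau)^\top\Lambda(N)^\tau$, whose spectral radius is $\lambda_\tau^2$.

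The upper right entry of $\Lambda(N)^\tau$ is

$$[z^n]\Lambda^\tau=[z^n](1+z)g_{\tau-1}\ge D(n,\tau-1)=D(\tau-1,n).$$

For $d=1$, the matrix is $\begin{bmatrix}1&2\tau\\0&1\end{bmatrix}$, which has the stated norm. ∎

**Theorem 9** If $d=1$ or $r\ge3/4$, then

$$\tau_d(r)-1\le\tau_d^*(r)\le\tau_d(r).$$

*Proof.* Put $n=2d-1$ and $\tau=\tau_d(r)-2$. By Theorem 7, only the lower bound for $\tau\ge1$ needs proof. Minimality of $\tau_d(r)$ gives $r^{\tau+1}D(\tau+1,n)\ge1$. It therefore suffices to show that

$$\lambda_\tau>D(\tau+1,n)^{\tau/(\tau+1)}.\tag{8}$$

Indeed, then $r^\tau\lambda_\tau>1$, and (7) is unstable on $\mathfrak D_\tau$ by Lemma 8.

First let $d=1$. For $\tau=1,2$, inequality (8) reads $1+\sqrt2>\sqrt5$ and $2+\sqrt5>7^{2/3}$, and both hold. For $\tau\ge3$,

$$(2\tau+3)^\tau<e^{3/2}(2\tau)^\tau<(2\tau)^{\tau+1}<\lambda_\tau^{\tau+1}.$$

Next let $r\ge3/4$. For $t\ge8n$,

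$$D(t,n)\ge2^n\binom tn\ge(2t/n)^n\ge16^n.$$

Hence $r^{8n+1}D(8n+1,n)\ge\frac34\big(16(3/4)^8\big)^n>1$. Since $D(t,n)^{1/t}$ is nonincreasing by part 4 of Lemma 4, it follows that $\tau_d(r)\ge8n+2$, i.e., $\tau\ge8n$. In particular, $(\tau+1)/(\tau-n)\le9/7<\ln4$. A termwise comparison in part 1 of Lemma 4 now yields

$$\frac{D(\tau+1,n)}{D(\tau-1,n)}\le\Big(\frac\tau{\tau-n}\Big)^2\le e^{2n/(\tau-n)}<16^{n/(\tau+1)}\le D(\tau+1,n)^{1/(\tau+1)}.$$

Together with $\lambda_\tau\ge D(\tau-1,n)$, this proves (8). ∎

In the range covered by Theorem 9, no model of any order needs more than one sample of dwell time beyond what the single model (7) needs.

## 4 Rate of Variation

This section establishes contribution C2. Throughout, $\alpha=\ln(1/r)$, so that $\alpha\sim1-r$ as $r\to1$. The main step is a Markov-type inequality, which shows that frozen stability by itself limits the relative sensitivity of the denominator to the scheduling variable.

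**Lemma 10** Let $b(s,z)$ be a polynomial of degree at most $d$ in $s$ and of any degree in $z$. Suppose that $b(s,0)=1$ and that $b$ has no zeros with $s\in[-1,1]$ and $|z|<1$. Then, for $\eta>0$, $s\in[-1,1]$ and $|z|\le e^{-\eta}$,

$$\left|\frac{\partial_sb(s,z)}{b(s,z)}\right|\le L(\eta):=\frac{d^2}{\eta}\coth\frac\eta2.$$

*Proof.* The roots of $b(\cdot,z)$ are controlled through their power sums, which are holomorphic in $z$.

Fix $|z|<1$. Each root lies outside $[-1,1]$, so it equals $(w_i+w_i^{-1})/2$ with $0<|w_i|<1$. Append zeros to obtain $w_1,\dots,w_d$. Up to a nonzero factor independent of $s$, the polynomial $b(s,z)$ is then $\prod_i(1-2sw_i+w_i^2)$. Put $\sigma_m(z)=\sum_iw_i^m$ for $m\ge1$.

Take the continuous branch of $\log b$ that vanishes at $z=0$. From $\log(1-2w\cos\theta+w^2)=-2\sum_{m\ge1}w^m\cos(m\theta)/m$, it follows that

$$\sigma_m(z)=-\frac m\pi\int_0^\pi\log b(\cos\theta,z)\cos m\theta\,d\theta.\tag{9}$$

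So $\sigma_m$ is holomorphic on the unit disc, and $|\sigma_m|\le d$.

The coefficient of $z^j$ in $\log b$ is a polynomial in $s$ of degree at most $jd$. By (9), $\sigma_m$ vanishes to order at least $m/d$ at $z=0$. Schwarz's lemma gives $|\sigma_m(z)|\le d|z|^{m/d}$. The rational function $\sum_iw_it/(1-w_it)=\sum_m\sigma_mt^m$ thus has no pole in $|t|<|z|^{-1/d}$. Hence $|w_i|\le|z|^{1/d}$, and for $|z|\le e^{-\eta}$,

$$\frac{2|w_i|}{1-|w_i|^2}\le\frac1{\sinh(\eta/d)}\le\frac d\eta.\tag{10}$$

For $|\omega|=1$, the function $\sum_i\Lambda(\omega w_i)=d+2\sum_m\omega^m\sigma_m(z)$ is holomorphic in $z$, has positive real part, and equals $d$ at $z=0$. Harnack's inequality gives

$$\sum_i\frac{1-|w_i|^2}{|1-\omega w_i|^2}\le d\,\frac{1+|z|}{1-|z|}\le d\coth\frac\eta2.\tag{11}$$

Choose $\omega$ with real part $s$. Then

$$\left|\frac{\partial_sb}b\right|\le\sum_i\frac{2|w_i|}{|1-\omega w_i|\,|1-\bar\omega w_i|}.$$

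The claim follows from (10), the Cauchy–Schwarz inequality, and (11) for $\omega$ and $\bar\omega$. ∎

Lemma 10 is now combined with a freezing argument in an exponentially weighted norm of the past, in the spirit of [13].

**Theorem 11** Every model in $\mathfrak M(d,r)$ is exponentially stable on $\mathfrak R_\nu$ if

$$\nu<\nu_d(r):=\frac{\alpha^2\tanh(\alpha/3)}{18\,d^2}.$$

*Proof.* Put $\eta=2\alpha/3$, $\gamma=re^\eta$ and $L=L(\eta)$. For $q,q'\in\mathbb P$, apply Lemma 10 to $b(s,z)=a_{q+(1+s)(q'-q)/2}(z/r)$ at $s=-1$. This gives

$$|(q'-q)^\top\nabla_qa_q(z)|\le2L\,|a_q(z)|\qquad\text{for }|z|\le1/\gamma.$$

Subtracting two such expressions gives $|v^\top\nabla_qa_q(z)|\le4L|a_q(z)|$ for every $v\in\mathbb P-\mathbb P$. For $p\in\mathfrak R_\nu$, integration along the segment from $p_k$ to $p_{k+1}$ yields

$$\max_{|z|\le1/\gamma}\left|\frac{a_{p_{k+1}}(z)}{a_{p_k}(z)}\right|\le e^{4L\nu}.\tag{12}$$

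For sequences that vanish in the far past, define $\|w\|_k^2=\sum_{j<k}\gamma^{2(k-j)}|w_j|^2$. If $h$ is holomorphic on a neighborhood of $|z|\le1/\gamma$, then causality and Parseval's identity give

$$\|hw\|_k\le\max_{|z|=1/\gamma}|h(z)|\,\|w\|_k.\tag{13}$$

Let $y$ be a free response and put $V_k=\|a_{p_k}y\|_k$. By (3), $\|a_{p_k}y\|_{k+1}=\gamma V_k$. Hence (12) and (13) imply

$$V_{k+1}\le\gamma e^{4L\nu}V_k.$$

By compactness, $a_q$ and $1/a_q$ are bounded on $|z|\le1/\gamma$, uniformly in $q$. So (13) gives $V_0\le C\|\bar y_0\|$ and $\|\bar y_k\|\le CV_k$. Finally,

$$\ln(\gamma e^{4L\nu})=-\frac\alpha3+\frac{6d^2\nu}\alpha\coth\frac\alpha3<0,$$

and Lemma 3 applies. ∎

As $r\to1$, the bound satisfies $\nu_d(r)\sim(1-r)^3/(54d^2)$. The next theorem shows that neither exponent can be improved.

**Theorem 12** There is an absolute constant $r_0<1$ such that, for all $d\ge1$ and $r_0\le r<1$,

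$$\frac{\alpha^2\tanh(\alpha/3)}{18\,d^2}\le\nu_d^*(r)\le\frac{75\,\alpha^3}{d^2}.$$

*Proof.* The lower bound is Theorem 11. For the upper bound, take $\mathbb P=[-1,1]$ and

$$a_q(z)=1-2T_d(q)rz+r^2z^2,\tag{14}$$

whose frozen poles have modulus $r$. A resonant solution is prescribed and the coefficient is solved for, as in the construction of von Neumann and Wigner [14]. All error terms below are independent of $d$.

Let $\omega=21\alpha/4$ be small and put $\delta=2\omega/5$. Define $v_k=G_k\cos\omega k$, where $G_0=1$ and

$$G_{k+1}=\big(1+\delta\cos\omega k\,\cos\omega(k+1)\big)G_k.$$

Substitution shows that $v_{k+1}+v_{k-1}=2c(\omega k)v_k$, with

$$c(\theta)=\cos\omega+\frac\delta2\left(\cos^2(\theta+\omega)-\frac{\cos^2(\theta-\omega)}{1+\delta\cos(\theta-\omega)\cos\theta}\right).$$

This expression is smooth in $(\theta,\omega)$ and periodic in $\theta$. Taylor expansion in $\omega$ gives

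$$c(\theta)=1-\frac{\omega^2}2f(\theta)+O(\omega^3),\qquad f(\theta)=1+\frac45\sin2\theta-\frac4{25}\cos^4\theta,$$

uniformly in $\theta$, and the $\theta$-derivative of the remainder is also $O(\omega^3)$. Here $f\ge1/25$ and $|f'|\le48/25$. For small $\omega$, therefore, $0<c<1$ and

$$|c(\theta+\omega)-c(\theta)|\le\tfrac{24}{25}\omega^3+O(\omega^4).$$

Set $p_{k+1}=\cos\big(d^{-1}\arccos c(\omega k)\big)$, so that $T_d(p_{k+1})=c(\omega k)$. With $\chi=\arccos c=O(\omega)$, the derivative of this map with respect to $c$ is

$$\frac{\sin(\chi/d)}{d\sin\chi}\le\frac{\chi}{d^2\sin\chi}=\frac{1+O(\omega^2)}{d^2}.$$

Thus $|p_{k+1}-p_k|\le\omega^3/d^2\le150\alpha^3/d^2$ for small $\omega$. As $\mathbb P-\mathbb P=[-2,2]$, the signal belongs to $\mathfrak R_\nu$ with $\nu=75\alpha^3/d^2$.

The sequence $y_k=r^kv_k$ satisfies (3) for this signal. The time average of $\cos\omega k\,\cos\omega(k+1)$ is $\frac12\cos\omega$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives

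$$\liminf_{k\to\infty}\frac{\ln G_k}k\ge\frac\delta2\cos\omega-\delta^2=\frac{21}{20}\alpha+O(\alpha^2)>\alpha$$

for small $\alpha$. Since $\cos\omega k$ does not tend to zero, $y$ is unbounded. ∎

Next, Theorems 7 and 11 are applied to feedback loops. The plant itself need not be stable.

**Corollary 13** In (1), let $\mathbb P$ be compact and convex, and let all $A_i$ and $B_i$ be polynomials of degree at most $d$. Suppose that a strictly proper linear time-invariant controller gives frozen closed-loop state matrices of spectral radius at most $r\in(0,1)$ for all $q\in\mathbb P$. Then the closed loop is exponentially stable on $\mathfrak D_\tau$ for $\tau\ge\tau_d(r)$, and on $\mathfrak R_\nu$ for $\nu<\nu_d(r)$.

*Proof.* The scheduling variable enters the state update of the direct realization only through $y_k$. This structure is also used in the observability analysis of [1]. The controller is driven by the same scalar $y_k$. The closed-loop state matrix is therefore $\mathcal A+g\,h(q)$, with a constant matrix $\mathcal A$, a constant nonzero column $g$, and a row $h$ of polynomials of degree at most $d$.

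Choose a constant basis that separates the reachable subspace of $(\mathcal A,g)$ and puts the reachable part in controller canonical form, with $g$ the first basis vector. Adding $g\,h(q)$ changes only the first row. The closed-loop matrix thus has the form (2). Its companion block is that of a model in $\mathfrak M(d,r)$, and its lower diagonal block is constant with spectral radius at most $r$. Apply Theorems 7 and 11 and Lemma 3. ∎

Table 1 collects the results.

**Table 1.** Stability guarantees for $\mathfrak M(d,r)$, with $\alpha=\ln(1/r)$.

| Scheduling | Sufficient condition | Optimality | Test model |
|---|---|---|---|
| Dwell time $\tau$ | $r^\tau D(\tau,2d-1)<1$ | Within one sample if $d=1$ or $r\ge3/4$ | (7) |
| Rate $\nu$ | $18d^2\nu<\alpha^2\tanh(\alpha/3)$ | Within an absolute factor if $r\ge r_0$ | (14) |

## 5 Examples

The first example evaluates the dwell-time bound. The other two show mechanisms through which frozen poles cease to give any guarantee.

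### 5.1 Exact dwell times

Let $r=0.9$ and $d=1$. Since $87\cdot0.9^{43}<1$, Theorem 7 shows that a dwell time of $43$ samples suffices. Since $84\cdot0.9^{42}>1$, Lemma 8 shows that $42$ samples do not.

For $d=2$, one has $D(145,3)=4\,107\,271<0.9^{-145}$. The upper right entry in the proof of Lemma 8 gives $\lambda_{144}\ge[z^3]\Lambda^{144}=3\,981\,408>0.9^{-144}$. Hence

$$\tau_1^*(0.9)=43,\qquad\tau_2^*(0.9)=145.$$

These values are exact over all model orders and all numbers of scheduling variables.

### 5.2 A second output

Fix any $\tau\ge1$ and $0<\nu\le1$. Put $\kappa=2/\nu$ and $\mathbb P=[0,1]$, and consider the affine two-output model

$$y_{1,k}=-\kappa p_ks_{k-\tau},\qquad y_{2,k}=-\kappa p_ks_{k-2\tau},\qquad\text{where }s_k=y_{1,k-\tau}-y_{2,k}.$$

Its frozen denominator matrix is

$$I+\kappa q\begin{bmatrix}z^\tau\\z^{2\tau}\end{bmatrix}\begin{bmatrix}z^\tau&-1\end{bmatrix}.$$

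This matrix has determinant $1$, so all frozen poles are zero. For varying $p$, however,

$$s_k=\kappa(p_k-p_{k-\tau})s_{k-2\tau}.$$

Conversely, every two-sided solution $s$ of this recursion defines a solution $y$ of the model.

Let $p$ alternate between $0$ and $\nu$ every $\tau$ samples. Then $p\in\mathfrak D_\tau\cap\mathfrak R_\nu$ and $|s_k|=2|s_{k-2\tau}|$, so unbounded solutions exist. With two outputs, no dwell time or rate bound depending only on $r$ and $d$ guarantees stability, even if both are imposed together.

### 5.3 A nonconvex scheduling set

Restrict (7) to $\mathbb P=\{-1,1\}$. On this set its coefficients agree with affine functions, whatever the value of $d$. For fixed $r$ and $\tau\ge2$, Lemma 8 gives

$$r^\tau\lambda_\tau\ge r^\tau D(\tau-1,2d-1)>1$$

once $d$ is large. Pole locations at two isolated operating points therefore yield no order-independent dwell time.

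## 6 Conclusion

For single-output LPV-IO models with polynomial dependence on a compact convex scheduling set, the frozen pole radius and the polynomial degree suffice to certify exponential stability under slow scheduling. The resulting dwell time is optimal to within one sample for affine dependence or $r\ge3/4$. The largest rate that is safe for the whole class has order $(1-r)^3/d^2$ as $r\to1$, although its sharp constant is not determined here.

The dimension of the direct realization can thus affect the size of transients, but it does not enter these stability conditions. The same guarantees hold in closed loop with a strictly proper time-invariant controller of any order.
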